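# Solving tall systems of structured linear matrix inequalities for nearly the cost of one Cholesky factorization per inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust control leads to systems of many linear matrix inequalities (LMIs) in a few common matrix variables. Consider $N$ such inequalities of order $p$, with $O(p^2)$ scalar unknowns and a bounded number of terms each. Checking one candidate solution by classical Cholesky factorization takes $O(Np^3)$ operations. We give a randomized algorithm that finds a strictly feasible point, and minimizes a linear objective over a given ball, in $\tilde O(Np^3+p^{11})$ operations of exact real arithmetic. With fast matrix multiplication the bound is $\tilde O(Np^{5/2}+p^{23/2})$. The system is assumed strictly feasible with a known margin, and the dependence on this margin and on the accuracy is polylogarithmic. Thus, for $N\ge p^8$, solving the system costs only a polylogarithmic factor more than checking it classically. The algorithm follows the barrier of a random subsystem and revisits an inequality only when its value has changed appreciably.

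*Keywords:* Linear matrix inequalities; Semidefinite programming; Lyapunov inequalities; Randomized algorithms

## 1. Introduction

Many design problems in control ask for one certificate that is valid for a large family of plants, such as the vertices of a polytopic model [2]. The result is a system of LMIs $A_1(x)>0,\dots,A_N(x)>0$ in $x\in\mathbb R^n$, where $N$ may be exponential in the number of uncertain parameters. Each *block* $A_j$ typically has the structured form

$$A_j(x)=B_j+\sum_{l=1}^{t}\left(U_{jl}Z_{jl}(x)V_{jl}^{\mathrm T}+V_{jl}Z_{jl}(x)^{\mathrm T}U_{jl}^{\mathrm T}\right).\tag{1}$$

All matrices here are $p\times p$, $B_j$ is symmetric, and every entry of a matrix variable $Z_{jl}(x)$ is a constant multiple of one coordinate of $x$. Lyapunov and bounded real inequalities have $t=O(1)$ and $n=O(p^2)$. We call this the *control case*. An arbitrary LMI has the form (1) with $t=n$.

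We consider two problems:

- *Strict feasibility*: find $x$ such that $A_j(x)>0$ for all $j$.
- *Linear objective minimization*:

$$\text{Minimize } c^{\mathrm T}x\quad\text{subject to } \|x\|\le 1,\quad A_j(x)\ge 0\quad(j=1,\dots,N).\tag{2}$$

The first is treated as the case $c=0$ of the second.

Gahinet and Nemirovski [6] exploited the form (1) to bring one iteration of their Projective Method down to $O(Np^4+p^6)$ operations in the control case. They proved a bound of $O(Np)$ iterations per digit of accuracy. Path-following methods reduce the iteration count to $O(\sqrt{Np})$, and their iterations have since been made cheaper [9,10,19].

For large $N$, the best high-accuracy bounds known to us come from cutting-plane methods [11,13,20]. Like Clarkson's sampling method [5], they evaluate the whole system about $n$ times. This costs $Np^5$ operations with classical arithmetic, and $Np^{17/4+o(1)}$ with the matrix multiplication exponent announced in [17]. The barrier of Song and Zhang [18] needs only about $\sqrt n$ iterations, but their algorithm works with the expanded coefficient matrices, which here have up to order $Np^4$ entries. Gradient methods [14] take cheap steps, but their bounds are polynomial in the inverse feasibility margin.

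We show that nearly all of these repeated evaluations can be avoided. For a normalized problem with a known strict feasibility margin, and in exact real arithmetic, our randomized method has the following properties (Theorem 10 and Corollary 12).

- In the control case it takes $\tilde O(Np^3+p^{11})$ operations with classical linear algebra. The leading term is the cost of factoring each block once. It is smaller, by a factor of about $p$, than the cost of assembling one normal equation in [6].
- With fast matrix multiplication it takes $\tilde O(Np^{5/2}+p^{23/2})$ operations. The leading term is $\sqrt p$ times the size of the data.
- No feasible starting point is needed, and the margin and the accuracy enter only through logarithms.

The additive terms are large, so these bounds improve on earlier ones only for tall systems. It suffices that $N\ge p^7$.

The closest results are the nearly linear-time algorithms for tall dense linear programs [3,4] and for tall convex programs with blocks of bounded size [15]. In our setting the blocks grow, and there is no time to write down the constraint matrix.

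We borrow several tools: dyadic checkpoints and sketches that locate large changes [3,4], low-rank maintenance of a slack matrix [10], randomized range finding [7], and reweighting [5]. They are joined by the following observation. If the logarithmic barrier of a small random subsystem is added to the objective, the points produced by constraint generation move very little *relative to the average block of the whole system*. The cost of checking all blocks can then be charged to this movement.

Section 2 collects notation and two preliminary lemmas. Section 3 shows how to check many LMIs at slowly moving points, and Section 4 generates such points and proves the main theorem. Section 5 specializes it to control problems. Two technical proofs are deferred to the appendices.

## 2. Notation and preliminaries

We use these conventions.

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm Fro}$ is the Frobenius norm. Inequalities between symmetric matrices refer to the semidefinite order.
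- Real arithmetic operations, comparisons, square roots, and uniform or Gaussian draws have unit cost.
- $\omega$ is any fixed number in $[5/2,3]$. Matrices of order $p$ can be multiplied in $O(p^\omega)$ operations, and $\omega=3$ requires only the classical algorithm.
- $\varepsilon,\delta\in(0,1)$ are the accuracy and the failure probability, and $\theta_{\rm opt}$ is the optimal value of (2). We take $N\ge2$ and $t\ge1$.

**Normalization assumption.** $\|c\|\le1$, and $\|A_j(x)\|\le1$ for all $j$ whenever $\|x\|\le1$.

**Solvability assumption.** A number $r\in(0,1]$ is given such that some unknown $x^\circ$ with $\|x^\circ\|\le1$ satisfies $A_j(x^\circ)\ge rI$ for all $j$.

The first assumption is arranged by scaling, and it makes each $A_j$ 1-Lipschitz. Put

$$L=\log\frac{4Nnpt}{r\varepsilon\delta},\qquad \mu=n+tp^2,\qquad h(u)=\mu\min(u,u^{\omega-2}).$$

The function $h$ is concave and nondecreasing on $[0,\infty)$. The notation $\tilde O$ hides a fixed power of $L$.

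"With high probability" (w.h.p.) means with probability at least $1-e^{-c_0L}$, where $c_0$ can be made any prescribed constant by enlarging the constants in the algorithm. We use only polynomially many such events in $N,n,p,L$, so they hold simultaneously with probability at least $1-\delta$.

### 2.1. Operations on a block

Introduce one more variable $\zeta$, write $y=(x,\zeta)$ and $d=n+1$, and set

$$\sigma=\frac{r\varepsilon}{4},\qquad \rho=\frac{r\sigma}{40},\qquad X_j(y)=A_j(x)+(\zeta-\sigma)I,$$

$$Q_0=\{y:\ \|x\|\le1,\ 0\le\zeta\le4p\},\qquad \mathcal V(y)=\{j:\ X_j(y)\text{ is not positive definite}\}.$$

On $Q_0$ we have $X_j(y)\le(4p+1)I\le5pI$. The form (1) gives the following costs.

- Multiplying $X_j(y)$ by a $p\times k$ matrix, $k\le p$, costs $O(tp^2k^{\omega-2})$. One applies the factors in (1) successively and splits each product into $k\times k$ products.
- The gradient of $y\mapsto u^{\mathrm T}X_j(y)v$ costs $O(\mu)$, since each term contributes two outer products.
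- Forming $X_j(y)$ and attempting a recursive Cholesky factorization costs $O(tp^\omega)$. It yields either $R$ with $R^{\mathrm T}X_j(y)R=I$, or $v\ne0$ with $v^{\mathrm T}X_j(y)v\le0$. In the first case the gradient of $\log\operatorname{Det}X_j(y)$ can be added to a stored vector at the same cost.

### 2.2. Discrepancy between two points

Call block $j$ *regular* for $(y,y')$ if both $X=X_j(y)$ and $X'=X_j(y')$ are at least $\rho I$. In that case, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $X^{-1}X'$ and define

$$\Delta_j(y,y')=\sum_{i=1}^p\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2=\operatorname{Tr}\big[((X+X')^{-1}(X'-X))^2\big].\tag{3}$$

For a block that is not regular, put $\Delta_j=p$. Roughly, $\Delta_j$ counts the directions in which the block has changed.

**Lemma 1.** *Let $j$ be regular for $y,y'\in Q_0$, let $\|R^{\mathrm T}XR-I\|\le a\le1/2$, and let $0<\gamma\le1$. Put $\Lambda=10p/\rho$. Then the spectrum of $R^{\mathrm T}X'R$ lies in $[1/\Lambda,\Lambda]$, and at most $25\Delta_j/\gamma^2$ of its eigenvalues differ from $1$ by more than $a+\gamma$. Moreover,*

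$$\min\big(1,\|R^{\mathrm T}(X'-X)R\|_{\rm Fro}^2\big)\le36\min(1,\Delta_j).\tag{4}$$

**Proof.** Ostrowski's theorem [8, Theorem 4.5.9] says that a congruence by a nonsingular matrix $G$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $G^{\mathrm T}G$. With $G=X^{1/2}R$, it shows that $R^{\mathrm T}X'R$ has eigenvalues $\vartheta_i\lambda_i$, where $|\vartheta_i-1|\le a$. This gives the spectral interval.

If $|\vartheta_i\lambda_i-1|>a+\gamma$, then $|\lambda_i-1|>\gamma/2$, so the $i$th term of (3) is at least $\gamma^2/25$.

Inequality (4) is trivial when $\Delta_j>1/4$. Otherwise all $\lambda_i\le3$, and the squared norm is at most $\frac94\sum(\lambda_i-1)^2\le36\Delta_j$. □

Inequality (4) also holds, trivially, for blocks that are not regular.

### 2.3. Random subsystems

**Lemma 2.** (i) *Let $0<\alpha\le1$, and let $S$ be a multiset of $\Theta(nL/\alpha)$ independent uniform indices. W.h.p., for all $y,y'$,*

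$$\frac1N\sum_{j=1}^Nh(\Delta_j(y,y'))\le2h(\bar\Delta(y,y'))+\alpha h(p),\qquad\text{where }\ \bar\Delta=\frac1{|S|}\sum_{j\in S}\Delta_j .\tag{5}$$

(ii) *Give the blocks positive weights, and let $C$ consist of $\Theta(n^2L)$ independent indices drawn in proportion to them. W.h.p., every set $\mathcal V(y)$ disjoint from $C$ carries at most a fraction $1/(2d+2)$ of the total weight.*

**Proof.** See Appendix A. □

## 3. Checking many LMIs at nearby points

This section describes a *checker*, which computes $\mathcal V(y)$ exactly for a succession of queries $y\in Q_0$. Each query names as its *parent* either an earlier query or a fictitious root. The queries thus form a tree.

We assume that the number of queries is polynomial in $n,p,L$, and that a bound $D=O(L)$ on the depth is known. Put $\gamma=1/(10D)$.

At a query $y$ of depth $k$, the checker stores the list $\mathcal V(y)$. For every other block it stores a *scaling* $R_j$ with

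$$\|R_j^{\mathrm T}X_j(y)R_j-I\|\le5\gamma k\le\tfrac12.\tag{6}$$

A scaling certifies that its block is positive definite. At the root, all blocks are on the list. We set $\Delta_j=p$ on edges leaving the root.

### 3.1. Repairing a scaling

When few eigenvalues have moved, a scaling can be repaired without forming the block.

**Lemma 3.** *There is a randomized procedure that takes $X=X_j(y)$, a matrix $R$, and $a\ge0$ with $a+5\gamma\le1/2$. It either reports correctly that $X$ is not positive definite, or returns a matrix $R'$. With $M=R^{\mathrm T}XR$, it has these properties.*

(i) *W.h.p., any returned matrix satisfies $\|R'^{\mathrm T}XR'-I\|\le a+5\gamma$.*

(ii) *If $\|M-I\|\le a+\gamma$, it always returns $R'=R$.*

(iii) *Its cost is always $\tilde O(tp^\omega)$. If the spectrum of $M$ lies in $[1/\Lambda,\Lambda]$ and at most $k$ eigenvalues differ from $1$ by more than $a+\gamma$, then w.h.p. its cost is $\tilde O(tp^2(1+k)^{\omega-2})$.*

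**Proof.** See Appendix B. □

### 3.2. Locating the blocks that have moved

Arrange the blocks at the leaves of a balanced binary tree. For every $j$, draw independent standard Gaussian vectors $u_{jl},v_{jl}\in\mathbb R^p$, $l=1,\dots,K$, where $K=\Theta(L)$. These vectors stay fixed throughout.

At each node $\nu$, store the vectors $w_{\nu l}\in\mathbb R^d$ given by

$$w_{\nu l}=\sum_{j\text{ below }\nu}\nabla_y\big[(R_ju_{jl})^{\mathrm T}X_j(y)(R_jv_{jl})\big].\tag{7}$$

The scalings are held fixed in the differentiation, and blocks without a scaling are omitted from the sum.

**Algorithm 4** (*Checking a point $y'$ with parent $y$ of depth $k$*).

*Step 1.* Traverse the parent's binary tree from the top. Mark a visited node $\nu$ if $\max_l|w_{\nu l}^{\mathrm T}(y'-y)|>\gamma/2$, and visit the children of marked nodes only. Skip this step if the parent is the root.

*Step 2.* For each marked leaf $j$, apply Lemma 3 to $X_j(y')$ and $R_j$ with $a=5\gamma k$. For each block on the parent's list, attempt a Cholesky factorization. All other blocks keep their scalings.

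*Step 3.* Return the list of blocks found not to be positive definite. Recompute (7) above each modified block, copying the affected paths so that the parent's data remain available.

### 3.3. Complexity

**Theorem 5.** *Suppose the queries depend on the checker only through its answers. After an initialization costing $\tilde O(N\mu)$, w.h.p. all answers are correct, and each query $y'$ with parent $y$ costs*

$$\tilde O\Big(n+\sum_{j=1}^Nh(\Delta_j(y,y'))\Big).\tag{8}$$

**Proof.** Consider an ideal execution in which the caller receives exact answers and Step 2 applies Lemma 3 to *every* block that has a scaling. Assign independent random numbers to these applications in advance, and use the same numbers in the real execution. In the ideal execution, (6) holds throughout w.h.p. Its queries and scalings are independent of the vectors $u_{jl},v_{jl}$, so we may condition on them.

Fix a query and a node $\nu$, and put

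$$H_j=R_j^{\mathrm T}(X_j(y')-X_j(y))R_j,\qquad b_\nu^2=\sum_{j\text{ below }\nu}\|H_j\|_{\rm Fro}^2 .$$

The number $z=w_{\nu l}^{\mathrm T}(y'-y)$ has the form $u^{\mathrm T}Hv$, with $u,v$ independent standard Gaussians and $\|H\|_{\rm Fro}=b_\nu$. If $b_\nu=0$, then $z=0$. Otherwise a singular value decomposition of $H$ gives

$$\mathbb Ez^2=b_\nu^2,\qquad \mathbb Ez^4\le9b_\nu^4,\qquad \mathbb Ee^{\pm z/(2b_\nu)}\le(3/4)^{-1/2}.$$

By the Paley–Zygmund inequality, $|z|\ge b_\nu/2$ with probability at least $1/16$. Hence w.h.p., for all queries and nodes,

$$b_\nu/2\le\max_l|w_{\nu l}^{\mathrm T}(y'-y)|\le O(L)\,b_\nu.\tag{9}$$

The lower bound shows that Step 1 marks every leaf with $\|H_j\|_{\rm Fro}>\gamma$. On the other leaves, Lemma 3(ii) leaves the scaling unchanged. By induction on the queries, the real and ideal executions coincide. In particular, the answers are correct.

By the upper bound in (9), a marked node has $b_\nu\ge\gamma/O(L)$. Nodes on one level cover disjoint sets of blocks, so by (4) the number of marked nodes is

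$$\tilde O\Big(\sum_j\min(1,\|H_j\|_{\rm Fro}^2)\Big)=\tilde O\Big(\sum_j\min(1,\Delta_j)\Big).$$

A visit costs $\tilde O(n)$. By Lemmas 1 and 3, a marked leaf costs $\tilde O(tp^2(1+\Delta_j^{\omega-2}))$, whether or not it is regular. A block on the parent's list has $\Delta_j=p$ and costs $O(h(p))$. Step 3 costs $\tilde O(\mu)$ per modified block. Since $\mu\min(1,u)\le h(u)$ and $\mu u^{\omega-2}\le\mu+h(u)$, these costs sum to (8). □

## 4. Minimization of a linear objective under many LMI constraints

We now need a method whose queries have small total discrepancy. Put

$$s=p^{\omega-3},\qquad \alpha=s/n,\qquad \kappa=\sigma/16,\qquad T=\lceil6(d+1)\log N\rceil .$$

Note that $s\le1\le s^2p$. Draw $S$ as in Lemma 2(i), so that $|S|=\tilde O(n^2/s)$. Define

$$Q=\{y\in Q_0:\ X_j(y)\ge\rho I\ \ (j\in S)\},\qquad Q_W=\{y\in Q:\ X_j(y)\ge0\ \ (j\in W)\}.$$

On $Q$, consider the averaged barrier $f$, the penalized objective $g$, and their combination:

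$$f(y)=-\frac1{|S|}\sum_{j\in S}\log\operatorname{Det}X_j(y),\qquad g(y)=c^{\mathrm T}x+\frac{5\zeta}{r}+\kappa\|y\|^2,\qquad \Phi_\eta=\eta g+f .$$

The oscillation of $f$ on $Q$ is at most $p\log(5p/\rho)$, and that of $g$ is at most $23p^2/r$.

Let $\eta_i=e^{(i-1)s}r/(23p^2)$, and let $J$ be the first index with $\eta_J\ge4p\log(5p/\rho)/\sigma$. Then $J=O(L/s)$. Write $\Phi_i$ for $\Phi_{\eta_i}$, and $y_i^*$ for its minimizer on $Q_{\{1,\dots,N\}}$. For an integer $k>0$, let $k^-$ be $k$ minus the largest power of two dividing it.

**Algorithm 6** (*Sampled-barrier method*).
Start with the working set $W=\emptyset$, and let $z_0$ denote the root of the checker. For the stages $i=1,\dots,J$, do the following.

*Step 1.* Give every block weight $1$.

*Step 2.* For the rounds $k=0,\dots,T-1$:

(a) Draw $C$ according to the weights, as in Lemma 2(ii).

(b) Approximately minimize $\Phi_i$ on $Q_{W\cup C}$ by the cutting-plane procedure of Section 4.1, obtaining $y_{ik}$. Add to $W$ the blocks that supplied cuts.

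(c) Check $y_{ik}$, with parent $z_{i-1}$ if $k=0$ and parent $y_{ik^-}$ otherwise.

(d) Double the weights of the blocks in $\mathcal V(y_{ik})$.

*Step 3.* Submit $z_i=y_{i,T-1}$ as a new query, with parent $z_{i^-}$.

After the last stage, return the $x$-component of $z_J$.

The query tree has $\tilde O(n/s)$ nodes and depth at most $\log_2J+\log_2T+3=O(L)$. Below we assume that the events of Lemma 2 and Theorem 5 hold.

### 4.1. The restricted problems

On $Q$, the blocks in $S$ lie between $\rho I$ and $5pI$. Hence the functions $\Phi_i$ and, by (3), the function $\bar\Delta$ have Lipschitz constants $e^{O(L)}$ there.

Choose $\tau\le\sigma/8$ with $\log(1/\tau)=O(L)$ such that moving each argument by at most $2\tau$ within $Q$ changes these functions by at most $1/T$. Put $\tau'=\eta_1\kappa\tau^2$.

We use Vaidya's method [20] in the following form. It proposes points $y^l\in\mathbb R^d$ and receives nonzero vectors $a^l$. After $O(d\log(d\varrho_1/\varrho_0))$ proposals, the set

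$$\{y:\ \|y\|\le\varrho_1,\ (a^l)^{\mathrm T}(y-y^l)\le0\ \text{for all } l\}$$

contains no ball of radius $\varrho_0$. The method is deterministic and uses $O(d^4\log(d\varrho_1/\varrho_0))$ further operations.

Call a proposal *acceptable* if it lies in $Q_0$ and satisfies all matrix inequalities defining $Q_{W\cup C}$ strictly. Answer an acceptable proposal with $\nabla\Phi_i$, and stop if this gradient vanishes. Answer any other proposal with a cut from $Q_0$ or from a failed Cholesky factorization. A cut of the latter kind is nonzero because of its $\zeta$-component. The output $y_{ik}$ is the best acceptable proposal.

Let $\hat y_{ik}$ be the exact minimizer of $\Phi_i$ on $Q_W$, where $W$ is the working set *after* the round. This point is used only in the analysis.

**Lemma 7.** *With $\tilde O(n)$ proposals per round, we have $\|y_{ik}-\hat y_{ik}\|\le\tau$ in every round, and $\|\hat y_{i,T-1}-y_i^*\|\le\tau$ in every stage.*

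**Proof.** Every $Q_W$ contains the ball of radius $1/2$ centered at $(0,4p-1/2)$. Shrink this ball toward $\hat y_{ik}$ by a factor $e^{-O(L)}$. By convexity, we obtain a ball in $Q_W$ on which $\Phi_i\le\Phi_i(\hat y_{ik})+\tau'$.

After $\tilde O(n)$ proposals, some cut excludes a point of this ball. All feasibility cuts are valid for the enlarged working set, so it is a gradient cut. Therefore

$$\Phi_i(y_{ik})\le\Phi_i(\hat y_{ik})+\tau'.\tag{10}$$

This also holds if the procedure stops at a zero gradient. Strong convexity gives

$$\Phi_i(y)-\Phi_i(\hat y_{ik})\ge\eta_1\kappa\|y-\hat y_{ik}\|^2\qquad(y\in Q_W),\tag{11}$$

and the first assertion follows.

For the second we use Clarkson's argument [5]. The convex sets $\{y\in Q_{\{j\}}:\Phi_i(y)<\Phi_i(y_i^*)\}$ have no common point. By Helly's theorem, there is a set $B$ of at most $d+1$ blocks such that $\Phi_i\ge\Phi_i(y_i^*)$ on $Q_B$.

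Suppose $\mathcal V(y_{ik})$ met $B$ in every round. Then some final weight would be at least $2^{T/(d+1)}$. But $\mathcal V(y_{ik})$ is disjoint from $C$, so Lemma 2(ii) bounds the final total weight by $Ne^{T/(2d+2)}$. This contradicts the choice of $T$, since $6(\log2-\frac12)>1$.

Thus $y_{ik}\in Q_B$ in some round, and (10) gives $\Phi_i(\hat y_{ik})\ge\Phi_i(y_i^*)-\tau'$. This inequality persists as $W$ grows. Now apply (11) with $y=y_i^*$. □

### 4.2. Movement of the iterates

For $y,y'\in Q$, let $\langle\psi(\lambda)\rangle$ denote the sum of $\psi$ over the eigenvalues of $X_j(y)^{-1}X_j(y')$, averaged over $j\in S$. In particular, $\langle1\rangle=p$. Put

$$\operatorname{dist}(y,y')=\langle\log^2\lambda\rangle^{1/2}.$$

This is a multiple of the affine-invariant distance between two block-diagonal positive definite matrices, so it satisfies the triangle inequality [1, Chapter 6]. Since $(\lambda-1)/(\lambda+1)=\tanh(\frac12\log\lambda)$, we have $\bar\Delta\le\operatorname{dist}^2/4$.

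Part (ii) of the next lemma is a version of the familiar stability of the central path (see, e.g., [12,19]). Here it is important that arbitrary convex constraints may be added without changing the bound.

**Lemma 8.** *Let $y$ minimize $\Phi_\eta$ on a convex set $Q'\subset Q$.*

(i) *For all $y'\in Q'$, we have $\bar\Delta(y,y')\le2(\Phi_\eta(y')-\Phi_\eta(y))$.*

(ii) *If $y'$ minimizes $\Phi_{\eta'}$ on $Q'$, where $\eta'=e^s\eta$, then*

$$\operatorname{dist}(y,y')\le2s\sqrt p,\qquad \Phi_{\eta'}(y)-\Phi_{\eta'}(y')\le4s^2p .$$

**Proof.** Optimality of $y$ and convexity of $g$ imply

$$\eta(g(y')-g(y))\ge-\nabla f(y)^{\mathrm T}(y'-y)=\langle\lambda-1\rangle.\tag{12}$$

Since $f(y')-f(y)=-\langle\log\lambda\rangle$, we get $\Phi_\eta(y')-\Phi_\eta(y)\ge\langle\lambda-1-\log\lambda\rangle$. Taylor's formula gives $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2(\lambda+1)^2)$, which proves (i).

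In case (ii), we also have $\eta'(g(y)-g(y'))\ge\langle\lambda^{-1}-1\rangle$. Adding $e^s$ times (12) yields

$$\langle\cosh(\log\lambda+s/2)\rangle\le p\cosh(s/2)\le p(1+s^2/4).$$

Hence $\langle(\log\lambda+s/2)^2\rangle\le ps^2/2$, and the distance bound follows. Finally, $\Phi_{\eta'}=e^s\Phi_\eta-(e^s-1)f$, so

$$\Phi_{\eta'}(y)-\Phi_{\eta'}(y')\le(e^s-1)(f(y')-f(y))\le2s\sqrt p\,\operatorname{dist}(y,y')\le4s^2p.\qquad\square$$

Within a stage, the optimal values increase as constraints are added. By part (i), the discrepancies then telescope at each dyadic scale, however many rounds there are.

**Lemma 9.** *Disregard the edges leaving the root of the query tree.*

(i) *The sum of $\bar\Delta$ over the edges created in Step 2 of one stage is $\tilde O(s^2p)$.*

(ii) *An edge created in Step 3 has $\bar\Delta(z_{i^-},z_i)\le2(i-i^-)^2s^2p$.*

**Proof.** Let $W^-$ be the working set at the start of stage $i$, and put $y_0^*=(0,4p)$. We claim that

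$$\Phi_i(y_{i-1}^*)-\min_{Q_{W^-}}\Phi_i\le5s^2p.\tag{13}$$

For $i=1$, the left side is at most $1+p\log\frac{4p+1}{4p-2}\le5/2$. For $i>1$, apply Lemma 8(ii) on $Q_{W^-}$ with $y=\hat y_{i-1,T-1}$. By Lemma 7, replacing this point by $y_{i-1}^*$ changes $\Phi_i$ by at most $1\le s^2p$. This proves (13).

The point $y_{i-1}^*$ belongs to every $Q_W$. Thus the values $\Phi_i(\hat y_{ik})$ are nondecreasing in $k$ and lie in an interval of length at most $5s^2p$ ending at $\Phi_i(y_{i-1}^*)$. For $k>0$, Lemmas 7 and 8(i) give

$$\bar\Delta(y_{ik^-},y_{ik})\le2\big(\Phi_i(\hat y_{ik})-\Phi_i(\hat y_{ik^-})\big)+1/T .$$

For each of the $O(\log T)$ values of $k-k^-$, the intervals $(k^-,k]$ are disjoint. Their contributions therefore sum to at most $10s^2p+1$.

For $k=0$ and $i>1$, apply Lemma 8(i) to $\hat y_{i0}$ and $y_{i-1}^*$. Since $\bar\Delta$ is symmetric, this gives $\bar\Delta(z_{i-1},y_{i0})\le10s^2p+1$, and (i) follows.

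By Lemma 8(ii) and the triangle inequality, $\operatorname{dist}(y_{i^-}^*,y_i^*)\le2(i-i^-)s\sqrt p$. Since $\|z_i-y_i^*\|\le2\tau$ for every $i\ge1$, we obtain $\bar\Delta(z_{i^-},z_i)\le(i-i^-)^2s^2p+1$. This proves (ii). □

### 4.3. Convergence and complexity

**Theorem 10.** *Let problem (2) have blocks of the form (1) and satisfy the Normalization and Solvability assumptions. Fix $\omega\in[5/2,3]$. With probability at least $1-\delta$, Algorithm 6 returns $x$ with*

$$\|x\|\le1,\qquad A_j(x)>0\quad(j=1,\dots,N),\qquad c^{\mathrm T}x\le\theta_{\rm opt}+\varepsilon,$$

*after*

$$\tilde O\Big((n+tp^2)\big(Np^{\omega-2}+n^4p^{4-\omega}\big)\Big)\tag{14}$$

*operations of exact real arithmetic.*

**Proof.** *Accuracy.* Let $\theta_\sigma$ be the optimal value of (2) with the constraints tightened to $A_j(x)\ge\sigma I$, and let $x_\sigma$ attain it. Mixing an optimizer of (2) with $x^\circ$, the latter with weight $\sigma/r$, shows that $\theta_\sigma\le\theta_{\rm opt}+\varepsilon/2$.

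Write $y_J^*=(x^*,\zeta^*)$. Mixing $x^*$ with $x^\circ$, the latter with weight $\zeta^*/(\zeta^*+r-\sigma)\le2\zeta^*/r$, gives a point satisfying the tightened constraints. Hence $\theta_\sigma\le c^{\mathrm T}x^*+4\zeta^*/r$, and so

$$g(y_J^*)\ge\theta_\sigma+\zeta^*.$$

Comparison with the feasible point $(x_\sigma,\rho)$ gives

$$g(y_J^*)\le\theta_\sigma+\frac{5\rho}r+2\kappa+\frac{p\log(5p/\rho)}{\eta_J}\le\theta_\sigma+\frac\sigma2 .$$

Thus $\zeta^*\le\sigma/2$, all $A_j(x^*)\ge\frac\sigma2I$, and $c^{\mathrm T}x^*\le\theta_\sigma+\sigma/2$. The output lies in the unit ball and is within $2\tau\le\sigma/4$ of $x^*$, so it has the stated properties.

*Cost of the checker.* There are $O(\log(2J))$ edges leaving the root, each costing $\tilde O(Nh(p))$. By (5) and (8), any other edge costs

$$\tilde O\big(n+Nh(\bar\Delta)+N\alpha h(p)\big).$$

There are $\tilde O(n/s)$ edges and $\alpha=s/n$. The last term therefore sums to $\tilde O(Nh(p))$, and the first is absorbed in (14). It remains to sum $h(\bar\Delta)$.

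For the edges of Step 2, use $h(u)\le\mu u$ and Lemma 9(i). The sum is

$$\tilde O(J\mu s^2p)=\tilde O(\mu sp)=\tilde O(h(p)).$$

In Step 3, at most $J/2^a$ edges have $i-i^-=2^a$. Put $b=2^as$. By Lemma 9(ii) and $\bar\Delta\le p$, their contribution is

$$\tilde O\big(h(p)\,b^{-1}\min(1,b)^{2\omega-4}\big)=\tilde O(h(p)),$$

because $2\omega-4\ge1$. Summing over the $O(L)$ values of $a$, the checker costs $\tilde O(N\mu p^{\omega-2})$ in all.

*Remaining costs.* Keep the weights in a tree of partial sums. Resetting them costs $O(NJ)=\tilde O(N\sqrt p)$. Each doubling is charged to the query that reported the block.

There are $\tilde O(n/s)$ rounds with $\tilde O(n)$ proposals each, so $|S|+|W|+|C|=\tilde O(n^2/s)$. The restricted problems, including the sampling of $C$, therefore cost

$$\tilde O\Big(\frac ns\Big(n\cdot\frac{n^2}{s}\,tp^\omega+n^4\Big)\Big)=\tilde O\big(n^4tp^{6-\omega}+n^5p^{3-\omega}\big).$$

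This is within (14). □

**Remark 11.** The Solvability assumption was used only for accuracy. The algorithm can therefore be run with any $r$, and its output tested by $N$ Cholesky factorizations. With probability at least $1-\delta$, this produces within the bound (14) either a strictly feasible point or the correct conclusion that no point of the unit ball has margin $r$.

## 5. Application to control LMIs

Substituting $t=O(1)$ and $n=O(p^2)$ into (14) gives the bounds announced in the introduction.

**Corollary 12.** *Under the assumptions of Theorem 10, the control case is solved with probability at least $1-\delta$ in $\tilde O(Np^\omega+p^{14-\omega})$ real operations. This is $\tilde O(Np^3+p^{11})$ with classical linear algebra, and $\tilde O(Np^{5/2}+p^{23/2})$ with fast matrix multiplication.*

For example, consider the search for a common quadratic Lyapunov function,

$$P>0,\qquad F_j^{\mathrm T}P+PF_j<0\quad(j=1,\dots,N),$$

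with the data scaled so that $\|F_j\|\le1/2$. Let $x$ hold the coordinates of $P$ in the standard Frobenius-orthonormal basis. Suppose some $P$ satisfies $r_0I\le P\le I$ and $F_j^{\mathrm T}P+PF_j\le-r_0I$ for all $j$. Then the corollary applies with $r=r_0/\sqrt p$. No sparsity, commutativity or randomness of the $F_j$ is needed.

Table 1 compares total operation counts.

**Table 1.** Classical operation counts in the control case, omitting logarithmic factors

| Task or method | Operations |
|---|---|
| Checking one candidate by Cholesky factorization | $Np^3$ |
| One iteration of the Projective Method [6] | $Np^4+p^6$ |
| Projective Method, complete run | $Np\,(Np^4+p^6)$ |
| Path following with the same linear algebra | $\sqrt{Np}\,(Np^4+p^6)$ |
| Cutting planes [13] | $Np^5+p^6$ |
| Algorithm 6 | $Np^3+p^{11}$ |

By Remark 11, the algorithm decides in particular whether $N$ constant matrices are all at least $rI$, or one of them is not positive definite. No solver can have a leading term below the cost of that test. In this sense the term $Np^\omega$ matches verification by any matrix multiplication scheme of exponent $\omega\ge5/2$. We do not claim this for faster schemes.

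## 6. Conclusions

A sufficiently tall, strictly feasible system of control LMIs can be solved to high accuracy with a polylogarithmic multiple of the work needed to check it classically. The barrier of a random subsystem limits the movement of the average block. The structured representation makes it possible to follow that movement without evaluating the blocks in full.

The result concerns arithmetic complexity, and we have not analyzed rounding errors or tested an implementation. Two questions remain open. One is how far the additive term can be reduced. The other is whether the exponent $5/2$ can be lowered to the true exponent of matrix multiplication.

## Appendix A

**Proof of Lemma 2.** A family of $m$ real polynomials of degree at most $q\ge1$ in $v\ge2$ variables has at most $(50qm)^v$ sign patterns [16, Theorem 6.2.1].

Regularity of block $j$ is decided by the signs of the coefficients of the characteristic polynomials of $X_j(y)-\rho I$ and $X_j(y')-\rho I$. For a regular block, multiplying (3) by $\operatorname{Det}(X+X')^2$ turns the condition $\Delta_j>u$ into a polynomial inequality of degree at most $2p+1$ in $(y,y',u)$. Hence there are only $e^{O(nL)}$ different sets $\{j:\Delta_j(y,y')>u\}$.

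Consider one such set with density at least $\alpha$. By Chernoff's bound, its density in $S$ is less than half its true density with probability at most $e^{-\alpha|S|/8}$. A union bound shows that w.h.p., for all $y,y',u$,

$$\frac{\#\{j:\Delta_j>u\}}{N}\le2\,\frac{\#\{j\in S:\Delta_j>u\}}{|S|}+\alpha .$$

Integrate against $dh(u)$ over $[0,p]$ and apply Jensen's inequality to the concave function $h$. This gives (5).

Similarly, the signs of the leading principal minors show that there are $e^{O(nL)}$ sets $\mathcal V(y)$. A set of relative weight greater than $1/(2d+2)$ misses $C$ with probability at most $e^{-|C|/(2d+2)}$. Another union bound proves (ii). □

## Appendix B

**Proof of Lemma 3.** Let $q=\Theta(L/\gamma)$ be an integer with $q\ge16/\gamma$, and put

$$\beta=2/q,\qquad b=a+\gamma,\qquad \xi=e^{-q\gamma/2}.$$

Below, $M=R^{\mathrm T}XR$ refers to the current $R$. We only apply $M$ to thin matrices, at a cost of $O(tp^2k^{\omega-2})$ for $k$ columns.

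*The test.* Draw a Gaussian vector $v$, and accept $R$ if

$$\|(M-I)^qv\|\le(a+4\gamma)^q\|v\|.$$

The test always accepts when $\|M-I\|\le a+4\gamma$. If $\|M-I\|>a+5\gamma$, acceptance requires the component of $v/\|v\|$ along an extreme eigenvector to be at most $(1-2\gamma)^q$ in absolute value. So in that case the test rejects w.h.p.

*A sweep of rank $k$.* Given a polynomial $\phi$, a step draws a Gaussian $p\times k$ matrix $G$ and performs

$$F=\phi(M),\qquad Y=FG,\qquad \Pi=Y(Y^{\mathrm T}Y)^{-1}Y^{\mathrm T},\qquad R\leftarrow R(I+\beta\Pi F).$$

The sweep is abandoned if $Y^{\mathrm T}Y$ is singular. Only the products $FG$ and $FY$ are needed, not $F$ itself. The polynomials follow a fixed schedule.

1. Start with $u=\Lambda$. While $u>1+b+2\gamma$, take a step with $\phi(\lambda)=-(\lambda/u)^q$ and replace $u$ by $ue^{-1/(2q)}$.
2. Start with $\ell=1/(2\Lambda)$. While $\ell<1-b-2\gamma$, take a step with $\phi(\lambda)=((2-\lambda)/(2-\ell))^q$ and replace $\ell$ by $\ell e^{1/(2q)}$.

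A sweep has $m=O(q\log\Lambda)$ steps and costs $\tilde O(tp^2k^{\omega-2})$.

*The procedure.* Test the input. If it is rejected, run sweeps of ranks $1,2,4,\dots$ not exceeding $p$, each starting from the input $R$, and test each result. Return the first accepted matrix. If none is accepted, form $X$ and attempt a Cholesky factorization.

Properties (i) and (ii) and the unconditional cost bound are immediate. To finish (iii), it suffices to show the following: if the spectrum starts in $[1/\Lambda,\Lambda]$ with at most $k$ eigenvalues outside $[1-b,1+b]$, then w.h.p. a sweep of rank $k$ ends with $\|M-I\|\le b+3\gamma$.

*Effect of one step.* Suppose that $F$ is nonsingular, that $\|F\|\le1$, and that at most $k$ singular values of $F$ exceed $\xi$. Let $U$ hold $k$ dominant orthonormal eigenvectors of $F$. Put $G_1=U^{\mathrm T}G$ and $F_2=F(I-UU^{\mathrm T})$. Then

$$F-YG_1^{-1}U^{\mathrm T}=F_2(I-GG_1^{-1}U^{\mathrm T}).$$

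Since $(I-\Pi)Y=0$ and $G_1$ is a square Gaussian matrix, w.h.p.

$$\|F-\Pi F\|\le\xi(1+\|G\|\,\|G_1^{-1}\|)\le e^{O(L)}\xi .$$

Thus $I+\beta\Pi F=(I+\beta F)(I+E)$ with $\|E\|\le e^{O(L)}\xi$. By Ostrowski's theorem, the step transforms the eigenvalues of $M$ according to

$$\lambda\mapsto\lambda(1+\beta\phi(\lambda))^2,\tag{B.1}$$

up to a relative error $\xi'=e^{O(L)}\xi$. We take $\xi'$ large enough that an eigenvalue with $|\phi(\lambda)|\le\xi$ has total relative change at most $\xi'$. The constant in $q$ is chosen so that $m\xi'\le\gamma/4$ and $\xi'\le1/(4q)$.

*Induction over the steps.* We show that at least $p-k$ eigenvalues stay in $\mathcal J=[1-b-\gamma,1+b+\gamma]$. We also show that the spectrum lies in $[1/(2\Lambda),u]$ during the first loop, and in $[\ell,1+b+3\gamma]$ during the second.

In the first loop, $|\phi|\le\xi$ on $(0,1+b+\gamma]$. In the second, $|\phi|\le\xi$ on $[1-b-\gamma,2]$. The invariants therefore imply the hypotheses on $F$ used above. The eigenvalues that start in $[1-b,1+b]$ change by a total relative amount of at most $\gamma/2$, so they stay in $\mathcal J$.

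In the first loop, (B.1) does not increase eigenvalues. For $\lambda\in[ue^{-1/q},u]$, it multiplies them by at most $(1-2/(eq))^2\le e^{-1/q}$. After the error, all eigenvalues are at most $ue^{-1/(2q)}$. An eigenvalue above $\mathcal J$ is still at least $1$ after the step, and any other changes relatively by at most $\xi'$. Thus the smallest eigenvalue stays above $(1-m\xi')/\Lambda\ge1/(2\Lambda)$.

In the second loop, (B.1) does not decrease eigenvalues. For $\lambda\in[\ell,\ell e^{1/q}]$, we have $\lambda-\ell\le1/q$, so $\phi(\lambda)\ge(1-1/q)^q\ge1/3$. These eigenvalues are multiplied by at least $(1+2/(3q))^2\ge e^{1/q}$. After the error, all eigenvalues are at least $\ell e^{1/(2q)}$. An eigenvalue below $\mathcal J$ is still at most $1$ after the step, and any other changes relatively by at most $\xi'$. Thus the largest eigenvalue stays below $(1+b+2\gamma)(1+\gamma/2)\le1+b+3\gamma$.

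At the end, $\|M-I\|\le b+3\gamma=a+4\gamma$, and the test accepts. □
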